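# The Minimax Rate for Sharp Sensitivity Analysis via Extrapolation Across Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn and Guo showed that quantile balancing converges to the sharp treatment effect bounds of the marginal sensitivity model, given a continuous outcome and consistent nuisance estimates. This paper finds the best possible rate of convergence, including logarithms, and allows outcomes with atoms. When the outcome's distribution function is $\beta$-Hölder in $d$ covariates, the minimax error has order
$$n^{-1/2}+r_n^{1+\gamma},\qquad r_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.$$
Here $\gamma\in[0,1]$ is a margin exponent: $\gamma=0$ allows any bounded outcome, and $\gamma=1$ covers densities bounded away from zero. If $\gamma<2\beta/d$, the propensity score needs only overlap. Otherwise it suffices that it also be $\beta$-Hölder. When root-$n$ estimation is impossible, plugging in a fitted quantile cannot attain this rate, whatever quantile regression is used. Our estimator attains it by estimating and subtracting the excess width caused by quantile error.

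*Keywords:* unobserved confounding, partial identification, nonsmooth functionals

## 1 Introduction

An observational study can adjust only for the confounders it measures. A sensitivity analysis therefore reports an interval of treatment effects, each consistent with a limited amount of hidden bias. The narrowest such interval is called *sharp*. It must be estimated, and an estimate that is too wide makes a finding look more fragile than it is.

We study two questions in the marginal sensitivity model of Tan (2006):

1. *Attainable accuracy.* How close can any procedure come to the sharp interval with $n$ observations?
2. *Optimal sensitivity analysis.* Is a good quantile regression enough to get that close, and if not, what is?

Zhao, Small and Bhattacharya (2019) gave a valid but conservative analysis for this model. Dorn and Guo (2023, hereafter DG) identified the sharp interval and introduced quantile balancing. Their Theorem 3 assumes a continuous outcome and a uniformly consistent propensity estimate. It states that quantile balancing is asymptotically sharp if the fitted quantiles are consistent, and valid otherwise. It gives no rate.

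Dorn, Guo and Kallus (2025, hereafter DGK) made the bounds doubly robust and covered binary outcomes. Their estimator is efficient when quantiles are learned faster than $n^{-1/4}$ and a product-rate condition holds. Related methods appear in Dorn and Yap (2023), Ji, Lei and Spector (2023), and Olivas-Martinez and Tchetgen Tchetgen (2026). All of these evaluate a bound at a fitted quantile or other fitted dual variable.

Our first contribution is a pair of lower bounds. No estimator has worst-case error of smaller order than $n^{-1/2}+r_n^{1+\gamma}$. A bound evaluated at a fitted quantile has worst-case excess of order at least $n^{-\beta(1+\gamma)/(2\beta+d)}$.

Our second and main contribution is an estimator with the following properties:

1. It attains the first lower bound without knowing $\gamma$. When $2\beta\gamma<d$, it beats every fitted-quantile bound by a factor of order $(\log n)^{(1+\gamma)(\beta+d)/(2\beta+d)}$.
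2. It is asymptotically normal when $2\beta\gamma\ge d$, equality included. This is exactly the range in which root-$n$ estimation is possible.
3. It stays sharp without smoothness, without an outcome density, and without a consistent propensity estimate.

The estimator uses polynomial approximation, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For the $L^1$ norm of a Hölder signal in white noise, Lepski et al. obtained the rate $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee (2020) proved that this rate is exact on Besov balls with finite integrability index. A similar gain from $n$ to $n\log n$ occurs with discrete covariates, both for classification error (Jiao et al., 2017) and for unconfounded treatment effects (Zeng et al., 2024; Tan and Syrgkanis, 2026).

Our rate $r_n$ is strictly faster than $(n\log n)^{-\beta/(2\beta+d)}$. The further gain comes from the extrapolation step in Section 4.2. We know of no earlier upper bound of order $r_n$, even for the $L^1$ norm.

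The results have limitations. Unlike DG, we assume a bounded outcome and a covariate density bounded above and below. The tuning depends on the smoothness class. We have not optimized constants or studied numerical performance.

### 1.1 Setting and background

The data are $n$ independent copies of $O=(X,Y,Z)\sim P$, with $X\in[0,1]^d$, $Z\in\{0,1\}$ and $Y=Y(Z)\in[0,1]$. The estimands are $\psi_{\rm T}=\mathbb E[Y(1)]$, $\psi_{\rm C}=\mathbb E[Y(0)]$ and $\psi_{\rm ATE}=\psi_{\rm T}-\psi_{\rm C}$. Write
$$e(x)=P(Z=1\mid X=x),\qquad F(y\mid x,z)=P(Y\le y\mid X=x,Z=z),\qquad S(x,y)=1-F(y\mid x,1).$$
Let $\nu$ be the product of the covariate law $P_X$ and Lebesgue measure on $[0,1]$. Positive constants $c,C$ may change from line to line but never depend on $n$ or $P$. Throughout, $n$ exceeds such a constant.

## 2 The marginal sensitivity model

Fix $\Lambda>1$.

**Assumption $\Lambda$ (Marginal sensitivity model).** For some unobserved $U$, the pair $(Y(0),Y(1))$ is independent of $Z$ given $(X,U)$, and the odds ratio between $P(Z=1\mid X,U)$ and $e(X)$ lies in $[\Lambda^{-1},\Lambda]$.

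Put $\tau=\Lambda/(\Lambda+1)$, $s_*=1-\tau$ and $\kappa=(\Lambda-\Lambda^{-1})/2$. Let $Q(x)=\inf\{y:F(y\mid x,1)\ge\tau\}$.

We use the following facts from DG (Theorems 1 and 2 and Proposition 2), which hold whenever $0<e(X)<1$. Each estimand has a sharp interval $[\psi^-,\psi^+]$, and $\psi_{\rm ATE}^\pm=\psi_{\rm T}^\pm-\psi_{\rm C}^\mp$. Moreover,
$$\psi_{\rm T}^+=\mathbb E\Big[ZY\Big(1+\frac{1-e(X)}{e(X)}W\Big)\Big],$$
where $W=\Lambda$ if $Y>Q(X)$, $W=\Lambda^{-1}$ if $Y<Q(X)$, and $\mathbb E[W\mid X,Z=1]=1$.

For real $s$, define
$$g(s)=\min\Big\{\Lambda s,\ 1-\frac{1-s}{\Lambda}\Big\}=\tau+\frac{\Lambda+\Lambda^{-1}}2(s-s_*)-\kappa|s-s_*|.$$
Treating $y\ge Q(X)$ and $y<Q(X)$ separately shows that $\mathbb E[W\mathbb I\{Y>y\}\mid X,Z=1]=g(S(X,y))$. Hence
$$\psi_{\rm T}^+=\mathbb E[ZY]+\int(1-e)\,g(S)\,d\nu.\tag{1}$$
The other endpoints follow by replacing $Y$ with $1-Y$, replacing $Z$ with $1-Z$, and subtracting. We therefore describe everything for $\psi_{\rm T}^+$.

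### 2.1 Sharpness and fitted quantiles

For a candidate quantile function $q$, set
$$\Psi(q)=\mathbb E\Big[ZY+Z\frac{1-e(X)}{e(X)}\big\{q(X)+\Lambda(Y-q(X))_+-\Lambda^{-1}(q(X)-Y)_+\big\}\Big].$$
Quantile balancing evaluates a stabilized sample version of $\Psi$ at an affine transformation of a fitted quantile $\hat Q$ (DG, Lemma 1). With the true propensity score, the DGK score has conditional mean exactly $\Psi(\hat Q)$.

Given $X=x$ and $Z=1$, the mean of the term in braces has right derivative $2\kappa\{s_*-S(x,q)\}$ in $q$. At $q=Q(x)$ that mean equals $\mathbb E[WY\mid X=x,Z=1]$. Therefore
$$\Psi(q)-\psi_{\rm T}^+=2\kappa\,\mathbb E\Big[(1-e(X))\int_{q(X)\wedge Q(X)}^{q(X)\vee Q(X)}|S(X,y)-s_*|\,dy\Big].\tag{2}$$
This excess is nonnegative, which is why a poor quantile fit still gives a valid bound. For the same reason, errors at different covariate values never cancel.

## 3 Lower bound results

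Three conditions define our statistical model.

**Condition 1 (Overlap and design).** For some $\varepsilon\in(0,1/2]$, we have $\varepsilon\le e\le1-\varepsilon$, and $X$ has a density with values in $[\varepsilon,1/\varepsilon]$.

Neither function needs to be continuous. Smoothness is imposed only on the outcome's distribution function, and only in $x$. Let $\mathcal H(\beta,L)$ contain the functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose highest such derivatives are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Condition 2 (Smoothness).** $F(y\mid\cdot,z)\in\mathcal H(\beta,L)$ for all $y$ and $z$, where $\beta>0$.

**Condition 3 (Margin).** For some $\gamma\in[0,1]$ and $B\ge1$,
$$\nu\{(x,y):|F(y\mid x,z)-t|\le u\}\le Bu^\gamma\qquad\text{for all }u>0,\ z\in\{0,1\},\ t\in\{\tau,1-\tau\}.$$

Condition 3 is vacuous when $\gamma=0$. It holds with $\gamma=1$ if $Y$ has a conditional density bounded below on fixed-width neighborhoods of the two quantiles. It also holds with $\gamma=1$ if $Y$ is binary and its conditional mean has a bounded density, as in DGK.

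Let $\mathcal P$ be the class of distributions satisfying Conditions 1–3. For the lower bounds, take $L\ge1$ and $B\ge6$. Let $\mathcal P_0\subset\mathcal P$ further require that $X$ is uniform, $e\equiv1/2$, and the conditional outcome density is continuous, positive on $[0,1]$, and at most $3$. Every member of $\mathcal P_0$ meets the distributional assumptions of DG's Theorem 3.

**Proposition 1 (The cost of a fitted quantile).** For every estimator $\hat Q$,
$$\sup_{P\in\mathcal P_0}\mathbb E[\Psi(\hat Q)-\psi_{\rm T}^+]\ge c\,n^{-\beta(1+\gamma)/(2\beta+d)}.$$

This is the analogue of the classification lower bound of Audibert and Tsybakov (2007). For unrestricted estimators the limit is different.

**Theorem 1 (Minimax lower bound).** For either endpoint $\psi$ of any of the three sharp intervals, and every estimator $\tilde\psi$,
$$\sup_{P\in\mathcal P_0}\mathbb E|\tilde\psi-\psi|\ge c\,(n^{-1/2}+r_n^{1+\gamma}).$$
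When $\gamma=0$, the bound also holds with binary outcomes in place of continuous ones.

## 4 Sensitivity analysis

We now construct an estimator that attains Theorem 1. Set
$$h=\big\lceil(n/\log n)^{1/(2\beta+d)}\big\rceil^{-1},\qquad\delta=h^\beta,\qquad\check h=\big\lceil(n/\log^2n)^{1/d}\big\rceil^{-1}.$$
Thus $\delta\asymp r_n\log n$ and $nh^d\delta^2\asymp\log n$. The method also uses a large constant $A\ge1$ and a small constant $c_0\in(0,1)$, chosen in that order. Both depend only on $(d,\beta,L,\varepsilon)$.

### 4.1 Sensitivity analysis via bias correction

To obtain the *piecewise polynomial fit* of $S$ with a given side length, divide $[0,1]^d$ into cubes of that side. In each cube and for each $y$, regress $\mathbb I\{Y>y\}$ on the polynomials of degree less than $\beta$, by least squares among treated units. Use the minimum-norm solution if there are several.

Split the sample into three folds of nearly equal size. From fold 1, compute:

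- any propensity estimate $\hat e$ with values in $[\varepsilon,1-\varepsilon]$, where the constant $1/2$ is allowed;
- the piecewise polynomial fit $\hat S$ with side $h$, truncated to $[-1,2]$.

Adopt the conventions $g'(s_*)=\Lambda$ and $\operatorname{sgn}(0)=-1$. Define the score
$$\hat\varphi(O)=ZY+\int_0^1\Big[(1-Z)g(\hat S(X,y))+Z\frac{1-\hat e(X)}{\hat e(X)}g'(\hat S(X,y))\{\mathbb I\{Y>y\}-\hat S(X,y)\}\Big]dy.$$
If $\hat S$ is a survival function, this is the DGK score with nuisances read off from $\hat S$.

Put $R=S-\hat S$, $v=\hat S-s_*$, $\omega=e/\hat e-1$, and
$$G_v(u)=|v+u|-\operatorname{sgn}(v)(v+u).$$
The function $G_v$ is 2-Lipschitz, satisfies $0\le G_v(u)\le2|u|$, and vanishes when $|u|<|v|$. Since $g(\hat S)+g'(\hat S)R-g(S)=\kappa G_v(R)$, equation (1) gives
$$\int\hat\varphi\,dP-\psi_{\rm T}^+=\kappa\Delta+\Theta,\qquad\Delta=\int(1-e)G_v(R)\,d\nu,\qquad\Theta=\int\omega\,g'(\hat S)R\,d\nu.\tag{3}$$
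The term $\kappa\Delta$ plays the role of the excess (2). The term $\Theta$ comes from propensity error.

We estimate both. From fold 2, compute the untruncated piecewise polynomial fit $\check S$ with side $\check h$, and the function $\hat G$ of Section 4.2. Writing $\mathbb E_3$ for the average over fold 3, set
$$\hat\Delta=\mathbb E_3\Big[(1-Z)\int_0^1\hat G(X,y)\,dy\Big],\qquad\hat\Theta=\mathbb E_3\Big[\Big(\frac Z{\hat e(X)}-1\Big)\int_0^1\{g'(\hat S)(\check S-\hat S)\}(X,y)\,dy\Big].$$
The estimate $\hat\Theta$ is an undersmoothed correction of the kind developed by Robins et al. (2008) and Newey and Robins (2018). Our estimator is
$$\mathbb E_3[\hat\varphi]-\operatorname{clip}(\kappa\hat\Delta+\hat\Theta),\tag{4}$$
where clip is projection onto $[-2\Lambda A\delta/\varepsilon,\,2\Lambda A\delta/\varepsilon]$. Finally, $\hat\psi_{\rm T}^+$ averages (4) over the three cyclic rotations of the folds, weighted by the size of the evaluation fold.

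### 4.2 Extrapolating across scales

We need an estimate of $G_v(R)$ with very small bias. Its variance may be large, because we will average over many cubes. We first replace the absolute value by a polynomial.

**Lemma 1.** For each integer $m\ge1$ there is a real polynomial $p_m$ of degree at most $16m$ whose absolute coefficients sum to at most $Ce^{10m}$, and
$$\big|p_m(z)-|z|\big|\le Cm^{-1}(1+m|z|)^{-2}\qquad(-1\le z\le1).$$
Here $C$ is universal.

Set
$$m=\lceil c_0\log n\rceil,\qquad b=\min(\beta,1),\qquad M=\lceil32m/b\rceil,\qquad J=\lceil(3/b)\log_2\log n\rceil.$$
For $|v|\le A\delta$, define coefficients $a_l(v)$ by
$$\Phi_v(u)=2A\delta\,p_m\Big(\frac{v+u}{2A\delta}\Big)-\operatorname{sgn}(v)(v+u)=\sum_{l=0}^{16m}a_l(v)u^l.$$

It remains to estimate powers of $R$. An average over a cube of side $h$ has bias of order $\delta$, which is too large. Smaller cubes remove that bias, but high powers of their averages are too noisy. We therefore combine all the scales in a generating function.

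For $0\le j\le J$, let $D_j(x)$ be the grid cube of side $2^{-j}h$ containing $x$. For a cube $D$ of volume $|D|$, let $\hat\mu(D)$ be the fold-1 frequency of $\{X\in D,Z=1\}$, raised to $\varepsilon^2|D|$ if it is smaller. Suppressing $(x,y)$, put
$$k_j=\frac{Z\,\mathbb I\{X\in D_j(x)\}\,\{\mathbb I\{Y>y\}-\hat S(X,y)\}}{\hat\mu(D_j(x))},\qquad k(t)=k_0+\sum_{j=1}^Jt^j(k_j-k_{j-1}).$$

Take $16m$ disjoint blocks of fold 2, of the largest possible common size $n_0$. Let $\hat R^{(q)}(t)$ be the average of $k(t)$ over block $q$. For a polynomial in $t$, let $\mathsf T_M$ denote the sum of its coefficients of degrees $0,\dots,M$. Define
$$\hat G(x,y)=\mathsf T_M\Big[\sum_{l=0}^{16m}a_l(v)\prod_{q=1}^l\hat R^{(q)}(t)\Big]\quad\text{if }|v(x,y)|\le A\delta,\tag{5}$$
and $\hat G(x,y)=0$ otherwise.

At $t=1$, the variable $k(t)$ is the fine-scale quantity we want. For small $|t|$, its variance is of the same order as at the coarse scale. Smoothness keeps its mean of order $\delta$ on a complex disc of radius *greater* than one. We use Cauchy's formula on the large circle to bound the bias of (5), and on the small circle to bound its variance. This resembles Richardson extrapolation in a bandwidth (Schucany and Sommers, 1977), carried to order $\log n$ and applied after the nonlinear transformation.

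### 4.3 Theoretical properties

Let $\eta_n$ be the largest value of $(\mathbb E\|\hat e-e\|_{L^2(P_X)}^2)^{1/2}$ over the three rotations. Note that $\eta_n\le1$.

**Theorem 2 (Sharpness, robustness and rate).** Let $[\psi^-,\psi^+]$ be the sharp interval for $\psi_{\rm T}$, $\psi_{\rm C}$ or $\psi_{\rm ATE}$. Assume Condition 1.

(i) For every fixed $P$ and every choice of $\hat e$, $\hat\psi^\pm\to\psi^\pm$ in probability.

(ii) Uniformly in $P$,
$$\mathbb E(\psi^+-\hat\psi^+)_++\mathbb E(\hat\psi^--\psi^-)_+\le C(\delta+\eta_n).$$

(iii) If Conditions 2 and 3 also hold, then
$$\{\mathbb E(\hat\psi^\pm-\psi^\pm)^2\}^{1/2}\le C\Big\{n^{-1/2}+r_n^{1+\gamma}+\Big(\frac{\log^2n}n\Big)^{\beta/d}\eta_n\Big\}.$$

Together with Theorem 1, this determines the rate.

**Corollary 1 (Minimax rate).** Let $L\ge1$ and $B\ge6$. If $\gamma<2\beta/d$, the minimax root mean squared error of each endpoint over $\mathcal P$ has exact order $n^{-1/2}+r_n^{1+\gamma}$. For every $\gamma\in[0,1]$, the same is true over $\{P\in\mathcal P:e\in\mathcal H(\beta,L)\}$.

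In particular, Conditions 1 and 2 alone give the minimax rate $r_n$.

For a binary outcome with uniform $X$ and $e\equiv1/2$, formula (1) is an affine functional of the regression function $f$, minus $(\kappa/2)\|f-s_*\|_1$. The affine part is estimable at rate $n^{-1/2}$. So $r_n$ is also the exact rate for this $L^1$ norm over a Hölder ball, which is the binary regression version of the problem of Lepski et al.

For inference, let $\varphi^\pm$ be the scores for the two endpoints, evaluated at the true nuisances. These are the scores that DGK show to be efficient under their density conditions. Let $\hat\sigma_\pm^2$ be the sample variances of the cross-fitted scores.

**Theorem 3 (Inference).** Assume Conditions 1–3 and $2\beta\gamma\ge d$. Suppose that $\eta_n\to0$, and that $\eta_n\log n\to0$ if $\beta=d/2$. Then
$$\hat\psi^\pm=\frac1n\sum_{i=1}^n\varphi^\pm(O_i)+o_P(n^{-1/2}).$$
The remainder is uniform over any subset of $\mathcal P$ on which the requirements on $\eta_n$ hold uniformly. If both scores have positive variance, then
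$$\big[\hat\psi^--z_{1-\alpha/2}\hat\sigma_-/\sqrt n,\ \ \hat\psi^++z_{1-\alpha/2}\hat\sigma_+/\sqrt n\big]$$
covers $[\psi^-,\psi^+]$ with asymptotic probability at least $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.

By Theorem 1, the requirement $2\beta\gamma\ge d$ cannot be weakened. An example at equality is a Lipschitz model with two covariates and an outcome density bounded below. There, Proposition 1 gives every fitted-quantile bound a worst-case bias at least of the order of the standard error. The bias of our estimator is negligible.

## 5 Conclusion

The sharp bounds of the marginal sensitivity model can be estimated more accurately than any fitted quantile allows. On Hölder classes, extrapolation across scales gives the largest possible improvement in rate.

Two questions remain. The first is adaptation to unknown $\beta$. The second concerns failure of smoothness. In that case Theorem 2(ii) protects against understatement only at scale $\delta$, whereas the uncorrected bounds of DG and DGK can remain valid at scale $n^{-1/2}$. We have not determined whether that stronger protection is compatible with the minimax rate.

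## A Appendix: proofs

Sections A.1–A.3 prove the lower bounds, and Sections A.4–A.6 prove the upper bounds. The two parts are independent.

It suffices to treat $\psi_{\rm T}^+$. The conditions are unchanged when the arms are exchanged. They are also unchanged under $Y\mapsto1-Y$, because $\mathcal H(\beta,L)$ is closed under pointwise limits and a distribution function has only countably many jumps. The lower bound families keep $\psi_{\rm C}^\pm$ fixed, so they also apply to the ATE.

### A.1 A family of distributions

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on $[\tau-u_0,\tau+u_0]$, for some $u_0>0$. Fix a smooth $\zeta:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on $[1/4,3/4]^d$.

Take a grid of side $h'$, and let $\zeta_D$ be $\zeta$ rescaled to the cube $D$. For $\theta_D\in[-1,1]$ and a small constant $c_1$, put
$$u(x)=a\sum_D\theta_D\zeta_D(x),\qquad a=c_1h'^\beta.$$
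Let $X$ be uniform and $e\equiv1/2$. Draw $V\in[0,1]$ with
$$P(V>s\mid X,Z)=1-s+Z\,u(X)\chi(s).$$
For small $c_1$, we have $a\le u_0$, and the conditional density of $V$ lies in $[1/2,3/2]$.

For $0<\rho\le u_0$, let $f_\rho$ be the triangular density on $[-\rho,\rho]$ and put $\ell=\rho^\gamma/2$. Set $Y=H(V)$, where $H(0)=0$ and
$$H'(s)=1-\ell+\ell f_\rho(s-\tau).$$

This distribution belongs to $\mathcal P_0$. The outcome density is continuous, positive and at most $3$, because $H'\ge1/2$. Condition 2 holds for small $c_1$, because the Hölder norm of $u$ is at most $Cc_1$.

For Condition 3, the conditional distribution function of $V$ is within $w$ of a given level on an interval of length at most $4w$. The image of that interval under $H$ has length at most
$$\min(1,4w)+\ell\min(1,4w/\rho)\le6w^\gamma.$$

### A.2 Proof of Proposition 1

Take $h'=\lceil n^{1/(2\beta+d)}\rceil^{-1}$ and $\rho=a/2$, and let the $\theta_D$ be independent uniform signs. Flipping one sign changes the sample law by Kullback–Leibler divergence at most $Cnh'^da^2\le Cc_1^2$. For small $c_1$, the total variation distance is therefore at most $1/2$.

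Fix $x$ with $\zeta_D(x)=1$. The testing bound just obtained shows that the event $\theta_D\{\hat Q(x)-H(\tau)\}\le0$ has probability at least $1/4$.

We have $Q(x)=H(\tau+a\theta_D)$, and $S(x,H(s))-s_*=\tau+a\theta_D-s$ for $|s-\tau|\le u_0$. On the event above, the inner integral in (2) is thus at least $(a/2)(\ell/2)$. Such points $x$ have total volume at least $2^{-d}$. The average excess is at least $ca^{1+\gamma}$, as claimed. ∎

### A.3 Proof of Theorem 1

**The parametric term.** Let $H$ be the identity, and compare $u\equiv0$ with $u\equiv cn^{-1/2}$. For small $c$, the sample laws are within total variation $1/2$. Since $g$ is increasing, (1) shows that the targets differ by at least $(c/2)n^{-1/2}\int\chi$. Le Cam's two-point bound gives the order $n^{-1/2}$.

If $2\beta\gamma\ge d$, then $r_n^{1+\gamma}=o(n^{-1/2})$ and we are done. Assume from now on that $2\beta\gamma<d$.

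**The priors.** We use the moment-matching method of Lepski et al. For every even $N$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments through order $N$ and
$$\int|\theta|\,d\pi_1-\int|\theta|\,d\pi_0\ge c/N.$$
This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem that the best degree-$N$ approximation of $|\theta|$ has error of order $1/N$.

Take $h'=h$ and $N=2\lceil4\log n\rceil$. Draw the $\theta_D$ independently from $\pi_0$ or from $\pi_1$.

**Separation.** At a point where $u(x)=u$, changing variables gives
$$\int_0^1g(S(x,y))\,dy=(1-\ell)\int_0^1g(1-s+u\chi(s))\,ds+\ell\int g(s_*+u-w)f_\rho(w)\,dw.$$
The first integral is a quadratic polynomial in $u$ for $|u|\le u_0$. Indeed, its integrand is affine in $u$ where $|s-\tau|>u_0$, and $\int_{-u_0}^{u_0}|w+u|\,dw=u_0^2+u^2$. The second integral is within $\Lambda\rho$ of $g(s_*+u)$, which is an affine function of $u$ minus $\kappa|u|$. Also, $\mathbb E[ZY]$ is affine in $u(\cdot)$.

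The polynomial terms have equal means under the two priors. The prior means of $\psi_{\rm T}^+$ therefore differ by at least $\ell(ca/N-\Lambda\rho)$. Choose $\rho$ to be a small constant times $a/N$. The separation is then at least $cr_n^{1+\gamma}$.

Under each prior, $\psi_{\rm T}^+$ is a sum of $h^{-d}$ independent terms, each with range at most $Cah^d$. Its standard deviation is at most
$$Cah^{d/2}\le C\sqrt{\log n/n}=o(r_n^{1+\gamma}).$$

**Indistinguishability.** Suppose the $V_i$ are observed, and condition on all $(X_i,Z_i)$. The cubes are then independent. Consider a cube with $N_D$ treated units. Relative to uniform $V_i$, its mixture likelihood under $\pi_j$ is
$$\mathcal L_j=\int\prod_i(1+\theta\xi_i)\,d\pi_j(\theta),\qquad\xi_i=-a\zeta_D(X_i)\chi'(V_i).$$
Under the uniform law, the $\xi_i$ are independent and centered. Products over distinct subsets are therefore orthogonal, and
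$$\|\mathcal L_1-\mathcal L_0\|_2^2\le4\sum_{l>N}\binom{N_D}l(Ca^2)^l.$$
Now $\mathbb E\binom{N_D}l\le(nh^d)^l/l!$, and $Cnh^da^2\le\log n$ for small $c_1$. The expectation of the right side is at most
$$4\sum_{l>N}(e\log n/l)^l\le4\sum_{l>N}e^{-l}\le4n^{-8}.$$
By Cauchy–Schwarz and summation over cubes, the two mixture laws are within total variation $h^{-d}n^{-4}\to0$.

An estimator whose worst-case risk is a sufficiently small multiple of the separation would distinguish these mixtures. This proves the bound.

For binary outcomes, take $Y=\mathbb I\{V>\tau\}$. Then $\int_0^1g(S)\,dy=g(s_*+u)$, and the argument applies with $\ell=1$ and $\rho=0$. ∎

### A.4 Supporting lemmas

**Proof of Lemma 1.** Let $\xi$ have density $f(w)\propto(\sin w/w)^4$, and set $\Gamma(z)=\mathbb E|z-\xi|$ for real $z$. By symmetry,
$$0\le\Gamma(z)-|z|=2\mathbb E(\xi-|z|)_+\le C(1+|z|)^{-2}.$$
Since $\Gamma''=2f$, the function $\Gamma$ extends to an entire function with $|\Gamma(z)|\le Ce^{5|z|}$. Cauchy's estimate at radius 2 bounds the $l$th Taylor coefficient of $\Gamma(mz)/m$ by $Ce^{10m}2^{-l}$.

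Let $p_m$ be the Taylor polynomial of degree $16m$. Its truncation error on $[-1,1]$ is at most
$$Ce^{10m}2^{-16m}\le Ce^{-m}\le Cm^{-1}(1+m)^{-2}.\qquad∎$$

The next lemma collects standard least squares facts. Write $\mu(D)=P(X\in D,Z=1)$.

**Lemma 2 (Preliminary fits).** Assume Condition 1.

(a) Let $h'\in\{h,\check h\}$. Outside an event of probability $Cn^{-2}$ determined by the fold's $(X_i,Z_i)$, each cube contains at most $Cnh'^d$ units, and the untruncated fit is $\sum_iW_i(x)\mathbb I\{Y_i>y\}$. The weights are supported on treated units in the cube of $x$, reproduce polynomials of degree less than $\beta$, and satisfy $|W_i|\le C/(nh'^d)$.

(b) For $h'=h$, outside an event of probability $Cn^{-2}$,
$$\sup_{x,y}\Big|\sum_iW_i(x)\{\mathbb I\{Y_i>y\}-S(X_i,y)\}\Big|\le C\delta.$$

(c) Under Condition 2, there is a fold-1 event $\mathcal E$ of probability at least $1-Cn^{-2}$ on which, for all $x$, $y$, $j\le J$ and $x'\in D_j(x)$,
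$$|R(x,y)|\le C\delta,\qquad|R(x',y)-R(x,y)|\le C\delta2^{-jb},\qquad\Big|\frac{\mu(D_j(x))}{\hat\mu(D_j(x))}-1\Big|\le2^{-jb}.$$

*Proof.* Rescale a cube to $[0,1]^d$, and let $\mathsf U$ be the vector of monomials of degree less than $\beta$. Condition 1 bounds the smallest eigenvalue of the expected Gram matrix below by $cnh'^d$. Since $nh'^d\ge c\log^2n$, Bernstein's inequality for each entry and a union bound give the same lower bound, with a smaller $c$, for all the sample Gram matrices. They also give the bound on the counts. This proves (a).

Condition on such a design. For one cube and one monomial, consider
$$\sup_y\Big|\sum_i\mathsf U_k(X_i)\{\mathbb I\{Y_i>y\}-S(X_i,y)\}\Big|.$$
After symmetrization and sorting by $Y_i$, this becomes a maximum of partial sums. Doob's inequality bounds its mean by $C(nh^d)^{1/2}$. The bounded differences inequality and a union bound then bound it by $C(nh^d\log n)^{1/2}$ in every cube, outside probability $Cn^{-2}$. Multiplying by the inverse Gram matrix shows that the noise contributes $O(\delta)$ to each fitted coefficient. This proves (b).

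For (c), let $T$ be the Taylor polynomial of $S(\cdot,y)$ of degree $\lceil\beta\rceil-1$ at the center of $D_0(x)$. On that cube, $|S-T|\le C\delta$, and the increments of $S-T$ are at most $C\delta(|x-x'|/h)^b$. For $\beta>1$, the latter follows from $|\nabla(S-T)|\le Ch^{\beta-1}$.

The untruncated fit minus $T$ is a polynomial with rescaled coefficients $O(\delta)$, so it obeys the same two bounds. In particular, truncation to $[-1,2]$ is inactive. This gives the first two claims.

Finally, $\mu(D)\ge\varepsilon^2|D|$, so raising $\hat\mu(D)$ to that level only reduces its error. Bernstein's inequality and a union bound give relative error at most $C\delta2^{jd/2}$ at every level $j\le J$. Since $2^J$ is bounded by a power of $\log n$, this is at most $2^{-jb}$. ∎

The following lemma is the main step.

**Lemma 3 (Estimating the excess).** Assume Conditions 1–3. Conditionally on fold 1, on $\mathcal E$,
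$$\{\mathbb E(\hat\Delta-\Delta)^2\}^{1/2}\le C\Big(r_n^{1+\gamma}+\frac{n^{-1/2}}{\log n}\Big).$$

*Proof.* All expectations are conditional on fold 1. The letter $K$ denotes constants that depend only on $(d,\beta,L,\varepsilon,A)$, and in particular not on $c_0$.

**Two circles.** Put $R_j=\mathbb Ek_j$ and $\mathcal R(t)=\mathbb Ek(t)$. Then
$$R_j=\frac{\mu(D_j(x))}{\hat\mu(D_j(x))}\,\mathbb E[R(X,y)\mid X\in D_j(x),Z=1],$$
so Lemma 2(c) gives $|R_j-R|\le C\delta2^{-jb}$. Summing a geometric series, we can choose $A$ so that
$$|R|\le A\delta,\qquad|\mathcal R(t)|\le A\delta\quad\text{for complex }|t|\le2^{b/2}.\tag{6}$$
Moreover, $\mathcal R(1)=R_J$, and $|R_J-R|\le C\delta/\log^3n$.

Next, $\mathbb Ek_j^2\le K2^{jd}h^{-d}$. Also $n_0\ge n/(100m)$ and $m\le\log n$. Minkowski's inequality and $nh^d\delta^2\asymp\log n$ now give
$$\mathbb E|k(t)|^2\le Kh^{-d},\qquad\mathbb E|\hat R^{(q)}(t)|^2\le A^2\delta^2+\frac K{n_0h^d}\le K\delta^2\qquad(|t|=2^{-d}).\tag{7}$$
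Finally, Lemma 1 gives, for $|v|\le A\delta$,
$$\sum_l|a_l(v)|(A\delta)^l\le K\delta e^{10m}.\tag{8}$$

**Bias.** Let $\mathcal Z=\{(x,y):|v|\le A\delta\}$. Outside $\mathcal Z$, both $\hat G$ and $G_v(R)$ vanish. On $\mathcal Z$ we have $|S-s_*|\le2A\delta$, so $\nu(\mathcal Z)\le C\delta^\gamma$.

On $\mathcal Z$, independence of the blocks gives $\mathbb E\hat G=\mathsf T_M[\Phi_v(\mathcal R(t))]$. By (6), (8) and Cauchy's estimate, the coefficient of $t^i$ in $\Phi_v(\mathcal R(t))$ has modulus at most $K\delta e^{10m}2^{-bi/2}$. Summing over $i>M$ yields
$$|\mathbb E\hat G-\Phi_v(R_J)|\le K\delta e^{10m}2^{-16m}\le K\delta e^{-m}.$$
Lemma 1 and $\delta/m\asymp r_n$ give
$$|\Phi_v(R_J)-G_v(R_J)|\le Cr_n(1+|v+R_J|/r_n)^{-2}.$$
Because $|R_J-R|\le Cr_n$, we may replace $v+R_J$ on the right by $v+R=S-s_*$. Also, $|G_v(R_J)-G_v(R)|\le C\delta/\log^3n$.

On $\mathcal Z$, the quantity $r_n(1+|S-s_*|/r_n)^{-2}$ is at least $c\delta/\log^3n$, so it absorbs the other two errors. Hence, at every $(x,y)$,
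$$|\mathbb E\hat G-G_v(R)|\le Cr_n(1+|S-s_*|/r_n)^{-2}.$$
Integrating and using Condition 3,
$$|\mathbb E\hat\Delta-\Delta|\le Cr_n\int_0^\infty\frac{\nu\{|S-s_*|\le r_nw\}}{(1+w)^3}\,dw\le Cr_n^{1+\gamma}.\tag{9}$$

**Variance.** Fix $|t|=2^{-d}$, and write $\Pi_l=\prod_{q\le l}\hat R^{(q)}(t)$. By (7), $\mathbb E|\Pi_l|^2\le(K\delta^2)^l$.

Use primes for evaluation at a second point $(x',y')$, and let $\sigma$ be the Hermitian covariance of $k(t)$ and $k'(t)$. These two variables have disjoint supports unless $D_0(x)=D_0(x')$. Thus
$$|\sigma|\le Kh^{-d}\,\mathbb I\{D_0(x)=D_0(x')\}+A^2\delta^2,\qquad\int|\sigma|\,d\nu(x',y')\le K.$$
For $l\ge1$, independence of the blocks and (7) give
$$|\operatorname{Cov}(\Pi_l,\Pi_l')|=\big|(\mathcal R\overline{\mathcal R'}+\sigma/n_0)^l-(\mathcal R\overline{\mathcal R'})^l\big|\le l(K\delta^2)^{l-1}|\sigma|/n_0.$$
By (8), $|a_l|\le K^m\delta^{1-l}$. Therefore, for each $l\le16m$,
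$$\operatorname{Var}\Big(\int_{\mathcal Z}(1-e)a_l\Pi_l\,d\nu\Big)\le K^m\frac{\nu(\mathcal Z)}n,\qquad\mathbb E|a_l\Pi_l|^2\le K^m\delta^2.$$

By Cauchy's formula, $\mathsf T_Mf$ is the average of $f(t)\sum_{i=0}^Mt^{-i}$ over the circle $|t|=2^{-d}$. The multiplier has modulus at most $2^{dM+1}\le K^m$. Apply Minkowski's inequality over this circle and over $l$ to obtain
$$\operatorname{Var}\Big(\int(1-e)\hat G\,d\nu\Big)\le K^m\frac{\nu(\mathcal Z)}n,\qquad\mathbb E\int\hat G^2\,d\nu\le K^m\delta^2\nu(\mathcal Z).$$
Given fold 2, $\hat\Delta$ has mean $\int(1-e)\hat G\,d\nu$ and variance at most $(C/n)\int\hat G^2d\nu$. It follows that $\operatorname{Var}(\hat\Delta)\le CK^m\delta^\gamma/n$.

Now choose $c_0$ small enough that $K^m\le Ch^{-d/4}$. Since $n^{-1/2}\le C\delta h^{d/2}$ and $\delta^{1+\gamma}\le Cr_n^{1+\gamma}\log^2n$,
$$\operatorname{Var}(\hat\Delta)\le Ch^{d/4}(\log n)^2\,n^{-1/2}r_n^{1+\gamma}\le C\,\frac{n^{-1/2}}{\log n}\,r_n^{1+\gamma}.$$
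Combine this with (9) and the inequality $\sqrt{st}\le s+t$. ∎

**Lemma 4 (Estimating the propensity term).** Assume Conditions 1 and 2. Condition on fold 1 and on the $(X_i,Z_i)$ of fold 2. On $\mathcal E$ and the event of Lemma 2(a) for $\check h$,
$$\{\mathbb E(\hat\Theta-\Theta)^2\}^{1/2}\le C\Big\{(\check h^\beta+n^{-1/2})\|\omega\|_2+\frac{n^{-1/2}}{\log n}\Big\}.$$

*Proof.* By Lemma 2(a) and Taylor's theorem, $\check S(x,y)$ has bias at most $C\check h^\beta$ and variance at most $C/(n\check h^d)\le C/\log^2n$.

The mean of $\hat\Theta-\Theta$ over fold 3 is $\int\omega g'(\hat S)(\check S-S)\,d\nu$. The bias of $\check S$ contributes at most $C\check h^\beta\|\omega\|_2$ to this integral. The rest is a sum of independent centered terms, one for each treated unit of fold 2. A unit in cube $D$ contributes at most $C(n\check h^d)^{-1}\int_D|\omega|\,dP_X$ in absolute value. By Cauchy–Schwarz, the variance of the sum is at most
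$$C\sum_D\frac{P_X(D)}{n\check h^d}\int_D\omega^2\,dP_X\le\frac{C\|\omega\|_2^2}n.$$

The variance over fold 3 is at most $(C/n)\int(\check S-\hat S)^2d\nu$. Its expectation is at most $(C/n)(\delta^2+\check h^{2\beta}+\log^{-2}n)\le C/(n\log^2n)$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

It suffices to consider one rotation. By (3), the error of (4) is
$$\Big(\mathbb E_3[\hat\varphi]-\int\hat\varphi\,dP\Big)+\mathrm{Rem},\qquad\mathrm{Rem}=\kappa\Delta+\Theta-\operatorname{clip}(\kappa\hat\Delta+\hat\Theta).\tag{10}$$
The score is bounded, so the first term has $L^2$ norm at most $Cn^{-1/2}$. The remainder is also bounded.

**Part (iii).** On $\mathcal E$, inequality (6) gives $|\kappa\Delta+\Theta|\le2\Lambda A\delta/\varepsilon$. Clipping therefore cannot increase the error there. The exceptional events in Lemmas 3 and 4 have probability $O(n^{-2})$. Since $|\omega|\le|\hat e-e|/\varepsilon$, these lemmas give
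$$\{\mathbb E\,\mathrm{Rem}^2\}^{1/2}\le C\Big\{r_n^{1+\gamma}+\check h^\beta\eta_n+n^{-1/2}\Big(\eta_n+\frac1{\log n}\Big)\Big\}.\tag{11}$$
This proves (iii).

**Part (ii).** We always have $\Delta\ge0$ and $|\Theta|\le C\|\hat e-e\|_2$. The clipped term is $O(\delta)$, and $n^{-1/2}\le C\delta$. Substitute these bounds into (10).

**Part (i).** Since $|\mathrm{Rem}|\le C\int|R|\,d\nu+C\delta$, it suffices to show that $\mathbb E\int|R|\,d\nu\to0$.

Fix $y$ and a continuous function $f$ on $[0,1]^d$. Truncation only reduces $|R|$. On the events of Lemma 2(a,b), therefore,
$$|R(x,y)|\le C\delta+\sum_i|W_i(x)|\,|S(X_i,y)-f(X_i)|+\sum_i|W_i(x)|\,|f(X_i)-f(x)|+|f(x)-S(x,y)|.$$
Here $\int|W_i|\,dP_X\le C/n$ and $\sum_i|W_i(x)|\le C$. The third term tends to zero uniformly, because $f$ is uniformly continuous. Hence
$$\limsup_n\mathbb E\|R(\cdot,y)\|_1\le C\|S(\cdot,y)-f\|_1.$$
Continuous functions are dense in $L^1$, so the left side is zero. Dominated convergence in $y$ completes the proof.

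**Corollary 1.** The inequality $\gamma<2\beta/d$ is equivalent to $\beta/d>\beta(1+\gamma)/(2\beta+d)$. In that case the last term in (iii) is $o(r_n^{1+\gamma})$, even with $\hat e\equiv1/2$.

If $e\in\mathcal H(\beta,L)$, let $\hat e$ be the piecewise polynomial regression of $Z$ with side $h$, truncated to $[\varepsilon,1-\varepsilon]$. The proof of Lemma 2 gives $\eta_n\le C\delta$. Then $\check h^\beta\eta_n=o(r_n^2)$, which suffices for every $\gamma\le1$.

Both classes contain $\mathcal P_0$, so Theorem 1 supplies the matching lower bound. ∎

### A.6 Proof of Theorem 3

The assumption $2\beta\gamma\ge d$ implies $\gamma>0$ and $\beta\ge d/2$. It also implies $r_n^{1+\gamma}=o(n^{-1/2})$; at equality,
$$r_n^{1+\gamma}=n^{-1/2}(\log n)^{-1/2-\gamma}.$$
With the assumptions on $\eta_n$, the right side of (11) is therefore $o(n^{-1/2})$.

On $\mathcal E$, the slopes $g'(\hat S)$ and $g'(S)$ can differ only where $|S-s_*|\le A\delta$. This set has $\nu$-measure at most $C\delta^\gamma$, so
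$$\|\hat\varphi-\varphi^+\|_{L^2(P)}\le C(\delta+\delta^{\gamma/2}+\|\hat e-e\|_2).$$
By independence of the folds, replacing $\hat\varphi$ with $\varphi^+$ in the first term of (10) costs $o(n^{-1/2})$ in $L^2$. Since $\int\varphi^+dP=\psi_{\rm T}^+$, averaging the rotations gives the expansion. All these bounds are uniform in $P$.

The scores are bounded and converge in $L^2$, so $\hat\sigma_\pm^2$ are consistent. By the central limit theorem, each confidence limit fails with probability tending to $\alpha/2$. A union bound gives the stated coverage. ∎
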